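# Thresholds for the Sharp-Interface Limit of a Phase-Field Spectral Optimization Problem for Elastic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the phase-field eigenvalue optimization problem whose sharp-interface limit was derived formally by Garcke, Hüttl, Kahle and Knopf, for one material and a void of stiffness $\varepsilon^k$ and density $\varepsilon^l$. We ask when a regular shape can be approximated by phase-fields that reproduce both its perimeter and its spectrum. In the plane, this is possible for all admissible interpolations of stiffness and density if and only if $k\le2$ and $l>k$. In dimension $d\ge3$, leaving aside the pair $(k,l)=(2,1)$, the condition is $k\le2$. For the interpolations $s^p$ and $s^q$ and for $l>k$, the exact condition is $k(p-q-4)<2p$. The obstruction is a lower bound for the Ginzburg–Landau energy, caused by vibrations of the outer edge of the diffuse interface. At the threshold, keeping these vibrations above a level $\Lambda$ raises the interfacial energy by an amount of order $\sqrt\Lambda$. Beyond it, all eigenvalues tend to zero along every family of bounded energy, and the maximization of the principal eigenvalue $\Gamma$-converges to a pure isoperimetric problem.

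## 1. Introduction

An elastic structure can be protected against low-frequency excitation by choosing a shape with large eigenvalues. In the phase-field approach, the shape is described by a function $\varphi$ with values in $[0,1]$, and its perimeter is replaced by a Ginzburg–Landau energy with interface parameter $\varepsilon$. The void is filled with a weak artificial material. This material may vibrate on its own and so produce *spurious eigenmodes*. The usual remedy is to let its mass vanish faster than its stiffness [1, 7, 13].

Garcke, Hüttl and Knopf [10] introduced a model of this kind, and Garcke, Hüttl, Kahle and Knopf [8] computed its sharp-interface limit by matched asymptotic expansions. In [8], stiffness and density are of size $\alpha(\varphi)+\varepsilon^k$ and $\beta(\varphi)+\varepsilon^l$. Provided that the expansions exist, the limit is the same for all $k,l\in\mathbb N$ and all interpolation functions $\alpha,\beta$. For $k=1$ and $l=2$, a further formal argument indicates that spurious eigenvalues tend to infinity.

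Rigorous sharp-interface limits are available for a void of fixed positive stiffness [4] and for the Dirichlet Laplacian [9]. The closest rigorous result on spurious modes that we know is due to Bucur, Martinet and Oudet [7, Lemma 18]. They exclude such modes for the Neumann eigenvalues of a given density by regularizing stiffness and mass differently. No interfacial energy is involved there.

The aim of this paper is to find out how far the limit of [8] extends. We call the model *consistent* at a shape if some family of phase-fields recovers the shape, its perimeter and all its eigenvalues. This is equivalent to having the expected $\Gamma$-limit at that shape for all eigenvalue maximization problems. For one material and regular shapes, we prove the following.

- In the plane, the model is consistent for all interpolations exactly when $k\le2$ and $l>k$. For $d\ge3$ and $(k,l)\ne(2,1)$, this holds exactly when $k\le2$ (Theorem 6.1). This confirms the choice $k=1$, $l=2$. The rule $l>k$, however, is not sufficient, and for $d\ge3$ it is not necessary.
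- For $l>k$ and monotone interpolations satisfying assumption (M) below, consistency is equivalent to
$$\tau_\varepsilon=\varepsilon\int_0^1\frac{\int_0^s\sqrt{\beta(t)}\,dt}{\sqrt{\alpha(s)+\varepsilon^k}}\,ds\longrightarrow0 .$$
For $l>k$, $\alpha=s^p$ and $\beta=s^q$, it is equivalent to $k(p-q-4)<2p$ (Theorem 6.2).
- If (M) holds and $\tau_\varepsilon$ has a finite positive limit, the interfacial energy depends on the frequency. If (M) holds and $\tau_\varepsilon\to\infty$, the spectrum collapses to zero, also for global minimizers (Theorem 6.3).

The threshold has a simple heuristic explanation. A layer of width $\delta$ in which $\varphi\approx s$ has an eigenvalue of order $s^{p-q}\delta^{-2}$, and its gradient energy per unit area is $\varepsilon s^2/\delta$. Raising the eigenvalue to $\Lambda$ therefore costs $\varepsilon\sqrt\Lambda\,s^{(q+4-p)/2}$. This must be paid for all levels down to $s=\varepsilon^{k/p}$, however light the void is.

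The proof of the lower bound inserts a function of the phase-field into the Rayleigh quotient and combines the result with the argument of Modica and Mortola [11]. The matching construction uses a new transition profile, Muckenhoupt's Hardy inequality [12], and the slicing identity for symmetric gradients (see [2]). For $d\ge3$ and $k=l$, we add thin fibres to the void. That fibres of negligible volume can have large capacity is classical [3, 14].

Three questions are not settled here: the pair $(k,l)=(2,1)$ for $d\ge3$, the exact constant in front of $\sqrt\Lambda$, and the upper bound at non-regular shapes.

Section 2 fixes the setting. Section 3 contains the lower bound, Section 4 the construction, and Section 5 a second obstruction that is specific to the plane. The results are combined in Section 6 and illustrated in Section 7.

## 2. Formulation of the problem

### 2.1. General assumptions

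**(A1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz domain, and $\Gamma_D\subset\partial\Omega$ has positive surface measure. The space $H^1_D$ consists of the fields in $H^1(\Omega;\mathbb R^d)$ that vanish on $\Gamma_D$.

**(A2)** The elasticity tensors $\mathbb C^M,\mathbb C^V$ have the usual symmetries and are positive definite on symmetric matrices. Moreover, $\rho^M,\rho^V>0$, $k,l\in\mathbb N=\{1,2,\dots\}$ and $m\in(0,1)$.

**(A3)** The interpolation functions $\alpha,\beta,\alpha_V,\beta_V\in C^{1,1}([0,1])$ are *admissible*: they fix $0$ and $1$ and map $(0,1)$ into itself.

By the *power law* $(p,q)$ we mean $\alpha(s)=s^p$, $\beta(s)=s^q$ with $p,q\in\mathbb N$. Throughout, $0<\varepsilon\le1$, and $c,C$ are positive constants independent of $\varepsilon$.

### 2.2. The phase-field and the Ginzburg–Landau energy

Let $\mathcal G^m$ be the set of all $\varphi\in H^1(\Omega;[0,1])$ with mean value $m$. For the vector $(\varphi,1-\varphi)$ and the prototype obstacle potential of [8], the Ginzburg–Landau energy is
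$$E^\varepsilon(\varphi)=\int_\Omega\varepsilon|\nabla\varphi|^2+\frac1\varepsilon\varphi(1-\varphi)\,dx .$$
Let $P(S)$ be the perimeter of $S$ relative to $\Omega$. Let $\mathcal S^m$ be the class of sets $S\subset\Omega$ with $P(S)<\infty$ and $|S|=m|\Omega|$. We put
$$P_{\min}=\min_{\mathcal S^m}P>0,\qquad \sigma=2\int_0^1\sqrt{s(1-s)}\,ds=\frac\pi4 .$$

We use the Modica–Mortola theorem in the following form [5, 11]. A sequence $\varphi_\varepsilon\in\mathcal G^m$ with $\varepsilon\to0$ and bounded energy has a subsequence converging in $L^1$ to some $\chi_S$ with $S\in\mathcal S^m$. The functionals $E^\varepsilon$ on $\mathcal G^m$ $\Gamma$-converge in $L^1$ to $\sigma P$, and the lower bound also holds on every open subset of $\Omega$.

### 2.3. The elasticity tensor and the density

Following [8], we set
$$\mathbb C_\varepsilon(s)=\alpha(s)\mathbb C^M+\varepsilon^k\alpha_V(1-s)\mathbb C^V,\qquad
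\rho_\varepsilon(s)=\beta(s)\rho^M+\varepsilon^l\beta_V(1-s)\rho^V .$$
Both $\alpha(s)+\alpha_V(1-s)$ and $\beta(s)+\beta_V(1-s)$ are bounded away from zero. Hence, for symmetric matrices $A$,
$$c(\alpha+\varepsilon^k)|A|^2\le\mathbb C_\varepsilon A:A\le C_*(\alpha+\varepsilon^k)|A|^2,\qquad c(\beta+\varepsilon^l)\le\rho_\varepsilon\le C(\beta+\varepsilon^l),\tag{2.1}$$
where $C_*$ is the larger of the operator norms of $\mathbb C^M$ and $\mathbb C^V$. Define
$$a(s)=\varepsilon^k+\min_{[s,1]}\alpha,\qquad b(s)=\int_0^s\sqrt\beta,\qquad U(s)=\int_s^1a^{-1/2},$$
$$\tau_\varepsilon=\varepsilon\int_0^1\frac b{\sqrt a}\,ds=\varepsilon\int_0^1\sqrt\beta\,U\,ds .\tag{2.2}$$
The two integrals agree by Fubini's theorem. The function $a$ is nondecreasing, and $a=\alpha+\varepsilon^k$ if $\alpha$ is nondecreasing.

**Lemma 2.1.** *If $k\le2$, then $\tau_\varepsilon\to0$. For a power law and any $k$, the limit of $\tau_\varepsilon$ is zero, finite and positive, or infinite according as $k(p-q-4)$ is smaller than, equal to, or larger than $2p$.*

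*Proof.* For $k\le2$, the function $\varepsilon b/\sqrt a$ is bounded by $1$ and tends to zero on $(0,1]$. For a power law,
$$\tau_\varepsilon=\frac{2\varepsilon}{q+2}\int_0^1\frac{s^{1+q/2}}{\sqrt{s^p+\varepsilon^k}}\,ds .$$
This is $O(\varepsilon|\log\varepsilon|)$ if $p\le q+4$. If $p>q+4$, the substitution $s=\varepsilon^{k/p}t$ gives $\tau_\varepsilon=(c+o(1))\,\varepsilon^{1-k(p-q-4)/(2p)}$. ∎

### 2.4. The state equation

Let $\mathcal E(w)$ be the symmetric gradient. For a given phase-field $\varphi$, put
$$Q_\varepsilon(w)=\int_\Omega\mathbb C_\varepsilon(\varphi)\mathcal E(w):\mathcal E(w),\qquad M_\varepsilon(w)=\int_\Omega\rho_\varepsilon(\varphi)|w|^2 .$$
The eigenvalues $\lambda_1^\varepsilon(\varphi)\le\lambda_2^\varepsilon(\varphi)\le\dots$ of the state equation are the min–max values of $Q_\varepsilon/M_\varepsilon$ on $H^1_D$. By Korn's inequality,
$$\varepsilon^k\|w\|_{H^1(\Omega)}^2\le CQ_\varepsilon(w)\qquad\text{for }w\in H^1_D.\tag{2.3}$$

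For $S\in\mathcal S^m$, let $Q_S(w)=\int_S\mathbb C^M\mathcal E(w):\mathcal E(w)$ and $M_S(w)=\int_S\rho^M|w|^2$. In analogy with [7], we define
$$\lambda_j(S)=\inf_V\max_{w\in V\setminus\{0\}}\frac{Q_S(w)}{M_S(w)},\tag{2.4}$$
where $V$ runs through the $j$-dimensional subspaces of $H^1_D$ on which $M_S$ is positive definite.

**Definition 2.2.** A shape $S\in\mathcal S^m$ is *regular* if $S=G\cap\Omega$ for a bounded open set $G\subset\mathbb R^d$ of class $C^2$ with two properties. First, $\mathcal H^{d-1}(\partial G\cap\partial\Omega)=0$. Second, near each point of $\partial G\cap\partial\Omega$, both $G$ and $\Omega$ are Lipschitz epigraphs in a common coordinate system.

This covers smooth shapes that meet a smooth part of $\partial\Omega$ transversally or not at all. A regular shape is a Lipschitz set, so $\lambda_j(S)\to\infty$. These numbers are the eigenvalues of the sharp-interface state equation of [8], with a traction-free boundary towards the void. Here the clamping condition is understood through the closure of $H^1_D|_S$ in $H^1(S;\mathbb R^d)$.

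**Lemma 2.3.** *For each $j$, the eigenvalue $\lambda_j^\varepsilon(\varphi)$ is bounded uniformly in $\varepsilon$ and $\varphi\in\mathcal G^m$. If $\varphi_\varepsilon\to\chi_S$ in $L^1$, then $\limsup\lambda_j^\varepsilon(\varphi_\varepsilon)\le\lambda_j(S)$.*

*Proof.* Every $\varphi\in\mathcal G^m$ satisfies $|\{\varphi\ge m/2\}|\ge m|\Omega|/2$. So any sequence in $\mathcal G^m$ has a subsequence along which $\beta(\varphi)$ converges weakly-$*$ to some $\beta_\infty\ne0$. Choose $\zeta\in C_c^\infty(\Omega)$ with $\int\beta_\infty\zeta^2>0$. Along this subsequence, the Rayleigh quotients stay bounded on the span of $\zeta x_1^ie_1$, $0\le i<j$. This proves the first claim. The second holds because $Q_\varepsilon\to Q_S$ and $M_\varepsilon\to M_S$ on every fixed space $V$ in (2.4). ∎

### 2.5. The optimization problem

For $\gamma>0$ and a continuous function $\Psi:[0,\infty)^n\to\mathbb R$, consider
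$$J^\varepsilon(\varphi)=\Psi\big(\lambda_1^\varepsilon(\varphi),\dots,\lambda_n^\varepsilon(\varphi)\big)+\gamma E^\varepsilon(\varphi),\qquad\varphi\in\mathcal G^m .$$
The limit predicted in [8] is $J^0(S)=\Psi(\lambda_1(S),\dots,\lambda_n(S))+\gamma\sigma P(S)$. Eigenvalue maximization corresponds to functions $\Psi$ that are nonincreasing in each variable.

**Definition 2.4.** The model is *consistent at* $S\in\mathcal S^m$ if there are $\varphi_\varepsilon\in\mathcal G^m$ such that, as $\varepsilon\to0$,
$$\varphi_\varepsilon\to\chi_S\ \text{ in }L^1,\qquad E^\varepsilon(\varphi_\varepsilon)\to\sigma P(S),\qquad\lambda_j^\varepsilon(\varphi_\varepsilon)\to\lambda_j(S)\ \text{ for all }j.$$

**Remark 2.5.** Consistency at $S$ holds if and only if the $\Gamma$-limit of $J^\varepsilon$ at $S$ equals $J^0(S)$ for all $n$ and all nonincreasing $\Psi$. Indeed, the liminf inequality always holds by Lemma 2.3, and a family as above is a recovery family. Conversely, along a recovery family for $\Psi=-\lambda_1-\dots-\lambda_n$, each term converges separately by semicontinuity. A diagonal argument in $n$ then gives consistency.

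## 3. Analysis of the diffuse interface

In this section, $l$ is arbitrary. We need one more assumption.

**(M)** The functions $\alpha$ and $\beta$ are nondecreasing. In addition, $k\le6$, or $\alpha(2s)=o(s^3\beta(s))$ as $s\to0$.

Power laws with $p\ge q+4$ satisfy (M) for every $k$. The second sentence of (M) ensures that a phase-field cannot avoid the critical levels by staying slightly positive throughout the void.

**Theorem 3.1.** *Assume (M). Along a sequence $\varepsilon\to0$, let $\tau_\varepsilon\to\tau\in(0,\infty]$, and let $\varphi_\varepsilon\in\mathcal G^m$ converge in $L^1$ to $\chi_S$ with $S\in\mathcal S^m$. Put*
$$\Lambda=\sup_j\,\liminf_{\varepsilon\to0}\lambda_j^\varepsilon(\varphi_\varepsilon),\qquad c_1=\sqrt{\rho^M/(2C_*)} .$$
*Then, with the convention $\infty\cdot0=0$,*
$$\liminf_{\varepsilon\to0}E^\varepsilon(\varphi_\varepsilon)\ge\big(\sigma+c_1\tau\sqrt\Lambda\big)P(S).$$

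*Proof.* We may assume that $\Lambda>0$ and that the left-hand side is a finite limit. We may also assume that the energy densities converge weakly-$*$ to a measure $\mu$ on $\Omega$. Fix $0<\Lambda'<\Lambda$ and $0<\tau'<\tau$. Choose $j$ such that $\lambda_j^\varepsilon(\varphi_\varepsilon)>\Lambda'$ for small $\varepsilon$.

*Step 1: Localization.* Call an open ball $D\Subset\Omega$ *good* if, for infinitely many $\varepsilon$,
$$Q_\varepsilon(w)\ge\Lambda'M_\varepsilon(w)\qquad\text{for all }w\in H^1_0(D;\mathbb R^d).\tag{3.1}$$
If $j$ disjoint balls all failed to be good, the min–max principle would give $\lambda_j^\varepsilon(\varphi_\varepsilon)<\Lambda'$ for small $\varepsilon$. Hence the good balls cover all but finitely many points of $\Omega$. Finite sets are $|D\chi_S|$-null because $d\ge2$. It therefore suffices to prove
$$\int\zeta^2\,d\mu\ge\big(\sigma+c_1\tau'\sqrt{\Lambda'}\big)\int\zeta^2\,d|D\chi_S|\tag{3.2}$$
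for every good ball $D$ and every $\zeta\in C_c^\infty(D)$. Fix $D$ and $\zeta$, and pass to the subsequence on which (3.1) holds.

*Step 2: A test field depending on the phase-field.* Fix $\eta\in(0,1)$ and define
$$u(s)=\int_{\min\{s,\eta\}}^\eta a^{-1/2},\qquad F_\varepsilon(s)=\varepsilon\int_0^s\sqrt\beta\,u .$$
Since $a$ is nondecreasing, $au^2\le1$. Moreover, $0\le\tau_\varepsilon-F_\varepsilon(1)\le\varepsilon\alpha(\eta)^{-1/2}$, so $F_\varepsilon(1)\ge\tau'$ for small $\varepsilon$. Put
$$X_\varepsilon=\varepsilon\int_{\{\varphi_\varepsilon<\eta\}}\zeta^2|\nabla\varphi_\varepsilon|^2,\qquad Y_\varepsilon=\frac1\varepsilon\int\zeta^2F_\varepsilon'(\varphi_\varepsilon)^2 .$$
For $w=\zeta\,u(\varphi_\varepsilon)e_1$ we have
$$\varepsilon Q_\varepsilon(w)\le2C_*\Big(X_\varepsilon+\varepsilon\int|\nabla\zeta|^2\Big),\qquad\varepsilon M_\varepsilon(w)\ge\rho^MY_\varepsilon .$$
Thus (3.1) gives $c_1^2\Lambda'Y_\varepsilon\le X_\varepsilon+C\varepsilon$. In particular, $Y_\varepsilon$ is bounded. Since $F_\varepsilon'$ vanishes on $[\eta,1]$, the Cauchy–Schwarz inequality yields
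$$c_1\sqrt{\Lambda'}\int\zeta^2|\nabla F_\varepsilon(\varphi_\varepsilon)|\le c_1\sqrt{\Lambda'X_\varepsilon Y_\varepsilon}\le X_\varepsilon+C\varepsilon .\tag{3.3}$$

*Step 3: Identification of the limit.* We claim that
$$F_\varepsilon(\varphi_\varepsilon)/F_\varepsilon(1)\to\chi_S\qquad\text{in }L^1(\{\zeta\ne0\}).\tag{3.4}$$
The quotient lies in $[0,1]$ and equals $1$ where $\varphi_\varepsilon\ge\eta$. This gives the convergence on $S$.

For $R>1$, consider the set of levels
$$N_\varepsilon=\{s\in[0,R\varepsilon]:\ F_\varepsilon'(s)^2\le R\varepsilon\}.$$
By Chebyshev's inequality, for $\delta>0$,
$$|\{R\varepsilon<\varphi_\varepsilon<\tfrac12\}|\le\frac{2E^\varepsilon(\varphi_\varepsilon)}R,\qquad|\{|\zeta|\ge\delta,\ F_\varepsilon'(\varphi_\varepsilon)^2>R\varepsilon\}|\le\frac{Y_\varepsilon}{R\delta^2}.$$
Hence $\varphi_\varepsilon\in N_\varepsilon$ on $\{|\zeta|\ge\delta\}\setminus S$, except on a set of measure at most $C_\delta/R+o(1)$. So (3.4) follows if $\sup_{N_\varepsilon}F_\varepsilon\to0$ for each fixed $R$.

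Let $s\in N_\varepsilon$. Since $\beta$ is nondecreasing and $u(0)\le u(s)+s\varepsilon^{-k/2}$,
$$F_\varepsilon(s)\le sF_\varepsilon'(s)+\varepsilon^{1-k/2}s^2\sqrt{\beta(s)} .$$
The first term is at most $(R\varepsilon)^{3/2}$. If $k\le6$, then $\beta(s)\le Cs$ bounds the second term by $C_R\,\varepsilon^{(7-k)/2}$, which tends to zero.

In the other case of (M), we use $u(s)\ge s\,a(2s)^{-1/2}$, which holds once $2R\varepsilon\le\eta$. The definition of $N_\varepsilon$ then gives, for small $\varepsilon$,
$$\varepsilon s^2\beta(s)\le R\alpha(2s)+R\varepsilon^k\le\tfrac12\varepsilon s^2\beta(s)+R\varepsilon^k .$$
So the second term is at most $s\sqrt{2R\varepsilon}$. This proves (3.4).

*Step 4: Conclusion.* By (3.3), (3.4) and the lower semicontinuity of the weighted total variation,
$$\liminf X_\varepsilon\ge c_1\tau'\sqrt{\Lambda'}\int\zeta^2\,d|D\chi_S| .$$
This uses only the energy on $\{\varphi_\varepsilon<\eta\}$. On the complement, the energy density is at least $|\nabla W(\varphi_\varepsilon)|$, where
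$$W(s)=2\int_\eta^{\max\{s,\eta\}}\sqrt{t(1-t)}\,dt .$$
In the limit, this part contributes at least $W(1)\int\zeta^2\,d|D\chi_S|$. Adding both parts and letting $\eta\to0$ proves (3.2). ∎

## 4. Construction of approximating phase-fields

We now show that the order $\tau\sqrt\Lambda$ is attained. Assumption (M) is not needed in this section.

### 4.1. The transition profile

**Lemma 4.1.** *For every $K>0$ there is a nonincreasing Lipschitz function $\Phi=\Phi_{\varepsilon,K}$ on $\mathbb R$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\pi\varepsilon,\infty)$, such that*
$$\int_{\mathbb R}\varepsilon|\Phi'|^2+\frac1\varepsilon\Phi(1-\Phi)\,dz\le\sigma+2K\tau_\varepsilon\tag{4.1}$$
*and, for all $r>0$ and $f\in H^1(0,r)$,*
$$\int_0^r\beta(\Phi)f^2\le\frac8{K^2}\int_0^ra(\Phi)|f'|^2+2\pi\varepsilon f(0)^2 .\tag{4.2}$$

*Proof.* Put
$$g(s)=\frac{\sqrt{s(1-s)}}\varepsilon+K\Big(\sqrt{\beta(s)}\,U(s)+\frac{b(s)}{\sqrt{a(s)}}\Big).$$
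Define $\Phi$ by $z=\int_{\Phi(z)}^1ds/g$, and extend it by $1$ and $0$. The transition has width $\int_0^1ds/g\le\pi\varepsilon$. Its energy equals
$$\int_0^1\Big(\varepsilon g+\frac{s(1-s)}{\varepsilon g}\Big)ds ,$$
so (4.1) follows from (2.2).

Muckenhoupt's inequality [12] states that
$$\int_0^rw_0\,|f-f(0)|^2\le4\sup_{0<z<r}\Big(\int_z^rw_0\Big)\Big(\int_0^z\frac1{w_1}\Big)\int_0^rw_1|f'|^2$$
for nonnegative weights $w_0,w_1$. Let $s=\Phi(z)\in(0,1)$. Since $U$ decreases and $b$ increases,
$$\int_z^\infty\beta(\Phi)\int_0^z\frac1{a(\Phi)}=\int_0^s\frac\beta g\int_s^1\frac1{ag}\le\frac{b(s)}{KU(s)}\cdot\frac{U(s)}{Kb(s)}=\frac1{K^2}.\tag{4.3}$$
Together with $\int_0^\infty\beta(\Phi)\le\pi\varepsilon$, this gives (4.2). ∎

### 4.2. The interfacial layer

Let $S=G\cap\Omega$ be regular, and let $z$ be the signed distance to $\partial G$, positive outside $G$. To adjust the volume later, choose $\theta\in C_c^\infty(\Omega;\mathbb R^d)$ with $\int_S\operatorname{div}\theta>0$. For small $|t|$, set
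$$T_t=\mathrm{id}+t\theta,\qquad S_t=T_t(S),\qquad z_t=z\circ T_t^{-1}.$$
The map $w\mapsto\tilde w=w\circ T_t$ is a bijection of $H^1_D$. By Korn's second inequality on $S$, the numbers $Q_{S_t}(w)$ and $M_{S_t}(w)$ differ from $Q_S(\tilde w)$ and $M_S(\tilde w)$ by at most $C|t|(Q_S+M_S)(\tilde w)$. Hence
$$\lambda_j(S_t)\to\lambda_j(S)\qquad\text{as }t\to0.\tag{4.4}$$

**Lemma 4.2.** *There is a constant $C$ such that, for all small $\varepsilon$ and $|t|$, all $K>0$ and all $w\in H^1(\Omega;\mathbb R^d)$,*
$$\int_{\Omega\setminus S_t}\beta(\Phi(z_t))|w|^2\le\frac C{K^2}\int_{\Omega\setminus S_t}a(\Phi(z_t))|\mathcal E(w)|^2+C\varepsilon\int_{S_t}\big(|w|^2+|\mathcal E(w)|^2\big).$$

*Proof.* Let $x_0\in\partial G\cap\overline\Omega$. By Definition 2.2, there are $\delta>0$ and a basis of unit vectors $\xi$, each with the following two properties. The segment $x+[0,2\delta]\xi$ lies in $\Omega$ for all $x\in\Omega\cap B_\delta(x_0)$. Moreover, $-2\le\partial_\xi z_t\le-c$ on $B_{3\delta}(x_0)$ for small $|t|$.

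Let $x\in\Omega\cap B_\delta(x_0)$ satisfy $0<z_t(x)<\pi\varepsilon$. For small $\varepsilon$, its segment crosses $\{z_t=0\}$ exactly once and then stays in $S_t$ for a length of at least $\delta$. The function $f=w\cdot\xi$ satisfies
$$\partial_\xi f=\xi\cdot\mathcal E(w)\xi .\tag{4.5}$$
On the outer part of the segment, we use $z_t$ as a coordinate and apply (4.2). At the crossing point, $f^2$ is bounded by $C\int(f^2+|\partial_\xi f|^2)$, taken over the next portion of length $\delta$.

On almost every line parallel to $\xi$, we take the supremum over the points $x$. We then integrate over these lines and sum over the basis. This bounds the part of the left-hand side that lies in $B_\delta(x_0)$. Finitely many such balls cover $\Omega\cap\{0<z_t<\pi\varepsilon\}$ for all small $\varepsilon$ and $|t|$. ∎

### 4.3. Stiffening the void

**Lemma 4.3.** *Assume that $l>k$, or that $d\ge3$ and $k=l\le2$. Let $B^0\Subset\Omega$ be a ball. There are Lipschitz functions $\omega_\varepsilon:\Omega\to[0,1]$ and numbers $\delta_\varepsilon\to0$ such that $E^\varepsilon(\omega_\varepsilon)\to0$, $|\{\omega_\varepsilon>0\}|\to0$ and, for all $w\in H^1(\Omega;\mathbb R^d)$,*
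$$\varepsilon^l\int_\Omega|w|^2+\int_{\{\omega_\varepsilon>0\}}|w|^2\le\delta_\varepsilon\Big(\varepsilon^k\|w\|_{H^1(\Omega)}^2+\int_{\{\omega_\varepsilon=1\}}|\mathcal E(w)|^2+\int_{B^0}|w|^2\Big).\tag{4.6}$$

*Proof.* If $l>k$, take $\omega_\varepsilon=0$. Now let $d\ge3$ and $k=l\le2$. By a diagonal argument, it suffices to prove the lemma for small $\varepsilon$ with an arbitrary fixed $\delta>0$ in place of $\delta_\varepsilon$.

*Step 1: One cell.* Let $v$ be a fixed multiple of $\varepsilon^k$ with $v\ge\varepsilon^k$. Put
$$r=\varepsilon^{k/2+1/4},\qquad L=rv^{-1/(d-1)},\qquad\kappa=r^2|\log\varepsilon|^2 .$$
Then $r/L\to0$ and $\kappa=o(\varepsilon^k)$. Since $d\ge3$, we also have $L\le\varepsilon^{1/4}$ and $vL^2\le r^2$.

Let $Z$ be a cube of side $L$ with an edge parallel to a unit vector $\xi$. Let $Z_\varrho$ be the set of its points within distance $\varrho$ of its central axis in that direction. For $f\in H^1(Z)$ and small $\varepsilon$,
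$$v\int_Zf^2\le C\int_{Z_r}f^2+C\kappa\int_Z|\nabla f|^2,\qquad\int_{Z_{2r}}f^2\le Cv\int_Zf^2+C\kappa\int_Z|\nabla f|^2,\tag{4.7}$$
with $C=C(d)$.

To see this, consider a cross-section $Z'$. By Poincaré's inequality, the means of $f$ over concentric balls of radii $\varrho\ge r$ and $2\varrho$ differ by at most $Cr^{(3-d)/2}\|\nabla f\|_{L^2(Z')}$. It takes $O(|\log\varepsilon|)$ such steps to get from radius $r$ or $2r$ to $Z'$. Thus $r^{d-1}$ times the squared difference of the first and last means is at most $C\kappa\int_{Z'}|\nabla f|^2$. Poincaré's inequality on the first ball and on $Z'$, followed by integration along the axis, gives (4.7).

*Step 2: One ball.* By compactness, there is a finite set $\Xi$ of unit vectors with the following property. For each $x\in\overline{B_3(0)}$, those $\xi\in\Xi$ for which $x+\mathbb R\xi$ meets $B_{1/2}(0)$ satisfy $\sum(y\cdot\xi)^2\ge c|y|^2$ for all $y\in\mathbb R^d$.

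Consider concentric balls with $B_{5h}\subset\Omega$. For each $\xi\in\Xi$, take a grid of cubes as in Step 1, and retain the cubes that meet $B_{3h}$. Let $\mathcal A$ be the union of all their axes. With $r'=\min\{r,\varepsilon\}$, define
$$\omega=\Big(1-\frac{(\operatorname{dist}(\cdot,\mathcal A)-r)_+}{r'}\Big)_+ .$$
The set $\mathcal A$ consists of $O(L^{1-d})$ segments of length at most $7h$. Hence $|\{\omega>0\}|\le Cv$ and $|\{0<\omega<1\}|\le Cvr'/r$. Consequently,
$$E^\varepsilon(\omega)\le\frac{Cv\varepsilon}{rr'}=O(\varepsilon^{k/4})\qquad\text{for }k=1,2 .$$

We claim that, with $C_d\ge1$ depending only on $d$,
$$v\int_{B_{3h}}|w|^2+\int_{\{\omega>0\}}|w|^2\le C_d\Big(v\int_{B_h}|w|^2+h^2\int_{\{\omega=1\}}|\mathcal E(w)|^2+\kappa\int_{B_{4h}}|\nabla w|^2\Big).\tag{4.8}$$
Take a column of retained cubes in direction $\xi$ that meets $B_{h/2}$. It contains consecutive cubes of total length at least $h/2$ inside $B_h$. Let $T$ and $T'$ be the unions of the tubes $Z_r$ over the whole column and over these cubes, respectively. For $f=w\cdot\xi$, integration of (4.5) gives
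$$\int_Tf^2\le C\int_{T'}f^2+Ch^2\int_T|\mathcal E(w)|^2 .$$
We apply the first inequality of (4.7) on the left and the second on the right. Summing over these columns and over $\Xi$ bounds the first term of (4.8).

The set $\{\omega>0\}$ is covered by tubes $Z_{2r}$ of grid cubes contained in $B_{3h+CL}$. Radial integration gives
$$\int_{B_{3h+CL}}|w|^2\le C\int_{B_{3h}}|w|^2+CL^2\int_{B_{4h}}|\nabla w|^2 .$$
The second inequality of (4.7) and $vL^2\le\kappa$ now complete the proof of (4.8).

*Step 3: A chain of balls.* By the Sobolev inequality, there is a compact connected set $\Omega'\subset\Omega$ that contains the centre $y_1$ of $B^0$ and satisfies
$$\int_{\Omega\setminus\Omega'}|w|^2\le\frac\delta2\|w\|^2_{H^1(\Omega)}\qquad\text{for all }w .$$
Take $h$ with $5h<\operatorname{dist}(\Omega',\partial\Omega)$ and $B_h(y_1)\subset B^0$. Extend $y_1$ to a maximal $h$-separated set $y_1,\dots,y_N$ in $\Omega'$. By connectedness, we can order it so that each $i\ge2$ has an index $i'<i$ with $B_h(y_i)\subset B_{3h}(y_{i'})$.

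Apply Step 2 around $y_i$ with $v_i=(2C_dN)^{N-i}\varepsilon^k$, and let $\omega_\varepsilon$ be the maximum of the resulting functions. Its energy and the measure of $\{\omega_\varepsilon>0\}$ tend to zero.

Let $I_i$ be the left-hand side of (4.8) for the $i$-th ball. For $i\ge2$, the choice of $v_i$ gives $C_dv_i\int_{B_h(y_i)}|w|^2\le I_{i'}/(2N)$. These terms can be absorbed after summation. The overlap of the balls $B_{4h}(y_i)$ is bounded in terms of $d$, so
$$\sum_iI_i\le C(d)\Big(v_1\int_{B^0}|w|^2+h^2\int_{\{\omega_\varepsilon=1\}}|\mathcal E(w)|^2+\kappa\int_\Omega|\nabla w|^2\Big).$$
The left-hand side is at least $\varepsilon^k\int_{\Omega'}|w|^2+\int_{\{\omega_\varepsilon>0\}}|w|^2$. Choosing first $h$ and then $\varepsilon$ small proves (4.6) with the constant $\delta$. ∎

### 4.4. The upper bound

**Theorem 4.4.** *Assume that $l>k$, or that $d\ge3$ and $k=l\le2$. Let $S$ be regular, and let $\tau_\varepsilon\to\tau<\infty$. There is a constant $c_2$, depending on $S$ and the data, with the following property. For every $\Lambda>0$ there are $\varphi_\varepsilon\in\mathcal G^m$ with $\varphi_\varepsilon\to\chi_S$ in $L^1$ and*
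$$\limsup E^\varepsilon(\varphi_\varepsilon)\le\big(\sigma+c_2\tau\sqrt\Lambda\big)P(S),\qquad\liminf\lambda_j^\varepsilon(\varphi_\varepsilon)\ge\min\{\lambda_j(S),\Lambda\}\quad\text{for all }j .$$
*If $\tau=0$, the model is consistent at $S$.*

*Proof.* Take $\omega_\varepsilon$ from Lemma 4.3 with $B^0\Subset S$, and put
$$\varphi_\varepsilon=\max\{\Phi_{\varepsilon,K}(z_t),\omega_\varepsilon\}.$$
Its integral is continuous in $t$. It differs from $|S_t|$ by $o(1)$, uniformly in $K$ and in small $|t|$. The derivative of $|S_t|$ at $t=0$ is positive. Hence there are $t=t_\varepsilon\to0$ with $\varphi_\varepsilon\in\mathcal G^m$, and then $\varphi_\varepsilon\to\chi_S$.

The energy of a maximum is at most the sum of the energies. Composition with $T_t^{-1}$ changes the energy by a factor $1+O(|t|)$. Moreover,
$$\limsup_{r\to0}\mathcal H^{d-1}(\{z=r\}\cap\Omega)\le\mathcal H^{d-1}(\partial G\cap\overline\Omega)=P(S).$$
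The coarea formula and (4.1) therefore give
$$E^\varepsilon(\varphi_\varepsilon)\le(\sigma+2K\tau_\varepsilon)(P(S)+o(1))+o(1).\tag{4.9}$$

On $S_t$ we have $\varphi_\varepsilon=1$. Elsewhere,
$$\beta(\varphi_\varepsilon)\le\beta(\Phi(z_t))+\chi_{\{\omega_\varepsilon>0\}},\qquad a(\Phi(z_t))\le\alpha(\varphi_\varepsilon)+\varepsilon^k .$$
By (2.1), (2.3) and Lemmas 4.2 and 4.3, the following inequality of forms holds on $H^1_D$:
$$M_\varepsilon\le(1+o(1))M_{S_t}+C_0K^{-2}(Q_\varepsilon-Q_{S_t})+o(1)\,Q_\varepsilon .\tag{4.10}$$
Here $C_0$ is independent of $K$, and $Q_\varepsilon-Q_{S_t}\ge0$. Choose $K=\sqrt{C_0\Lambda}$. Then (4.9) is the required energy bound with $c_2=2\sqrt{C_0}$.

Suppose that $\lambda_j^\varepsilon(\varphi_\varepsilon)\to\lambda<\Lambda$ along a subsequence. On the span of the first $j$ eigenfunctions, $Q_\varepsilon\le(\lambda+o(1))M_\varepsilon$. Inserting (4.10), we obtain on this space
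$$(1-o(1))\,Q_{S_t}+\Big(1-\frac\lambda\Lambda-o(1)\Big)(Q_\varepsilon-Q_{S_t})\le(\lambda+o(1))M_{S_t}.$$
Hence $M_{S_t}$ is positive definite there, and $\lambda_j(S_t)\le\lambda+o(1)$. By (4.4), $\lambda\ge\lambda_j(S)$. This proves the eigenvalue bound.

If $\tau=0$, choose $K=\tau_\varepsilon^{-1/2}$ instead. Then $K\tau_\varepsilon\to0$, and the preceding argument applies for every $\Lambda$. Lemma 2.3 and the Modica–Mortola lower bound give consistency. ∎

## 5. A second obstruction in the plane

The fibres of Lemma 4.3 have no substitute in two dimensions, because there a phase-field of small energy stays small on most circles in the void.

**Theorem 5.1.** *Let $d=2$ and $l\le k$. Assume that $l=1$, or that the interpolation is a power law with $p>q+3$. Then the model is consistent at no regular shape.*

*Proof.* Suppose that $\varphi_\varepsilon$ is as in Definition 2.4. Choose a disc $B_{2R}\Subset\Omega\setminus\overline S$, and take its centre as the origin. By the local Modica–Mortola lower bound, the energy in this disc tends to zero. We construct a field supported in $\overline{B_{2R}}$ whose Rayleigh quotient stays bounded.

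Let $I_\varepsilon$ be the set of radii $r\in(R,2R)$ with two properties. First, the restriction of $\varphi_\varepsilon$ to $\partial B_r$ has one-dimensional Ginzburg–Landau energy at most $\int_{1/4}^{1/2}\sqrt{s(1-s)}\,ds<1$. Second, its minimum is at most $1/4$. By Fubini's theorem, $|I_\varepsilon|\to R$.

For $r\in I_\varepsilon$, the energy does not suffice for a transition from $1/4$ to $1/2$. Hence $h(r)=\max_{\partial B_r}\varphi_\varepsilon\le1/2$. The potential term then gives $\int_{\partial B_r}\varphi_\varepsilon\le2\varepsilon$. The gradient term shows that $\varphi_\varepsilon\ge h(r)/2$ on an arc of length $\varepsilon h(r)^2/4$. Put
$$A(r)=\int_{\partial B_r}(\alpha(\varphi_\varepsilon)+\varepsilon^k),\qquad D(r)=\int_{\partial B_r}(\beta(\varphi_\varepsilon)+\varepsilon^l).$$

Given $I\subset I_\varepsilon$ of positive measure, split it into three consecutive parts of equal measure. Let $f(0)=0$. Let $f'$ equal $3/|I|$ on the first part, $-3/|I|$ on the last part, and zero elsewhere. Then $f=1$ on the middle part, so the field $w_\varepsilon=f(|x|)e_1$ satisfies
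$$\frac{Q_\varepsilon(w_\varepsilon)}{M_\varepsilon(w_\varepsilon)}\le\frac C{|I|^2}\,\frac{\sup_IA}{\inf_ID}.\tag{5.1}$$
If $l=1$, then $\alpha(s)\le Cs$ gives $A\le C\varepsilon$ on $I_\varepsilon$, while $D\ge c\varepsilon$. So (5.1) is bounded for $I=I_\varepsilon$.

For a power law, put $s_0=\varepsilon^{(l-1)/(q+2)}$. Since $k\ge l$, on $I_\varepsilon$ we have
$$A\le C\varepsilon\big(s_0^{q+2}+h^{p-1}\big),\qquad D\ge c\varepsilon\big(s_0^{q+2}+h^{q+2}\big).$$
Partition $I_\varepsilon$ into $I^0=\{h\le s_0\}$ and the sets $I^i=\{2^{i-1}s_0<h\le2^is_0\}$ with $i\ge1$ and $2^is_0\le1$. On each nonempty part,
$$\frac{\sup_{I^i}A}{\inf_{I^i}D}\le C\vartheta_i^2,\qquad\vartheta_i=2^{-i(q+2)/2}+(2^is_0)^{(p-q-3)/2}.$$
Since $p>q+3$, the sum of the $\vartheta_i$ is bounded independently of $\varepsilon$. Hence some part satisfies $|I^i|\ge c\vartheta_i$, and (5.1) is bounded for this part.

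In both cases, let $C_1$ bound the quotient (5.1). Choose $j$ with $\lambda_{j+1}(S)>\max\{\lambda_j(S),C_1\}$. Choose a $j$-dimensional space $V$ in (2.4) whose maximal quotient is less than $\lambda_{j+1}(S)$. After multiplication by a cut-off function that equals $1$ on $S$, its elements vanish on $B_{2R}$. Testing with $V\oplus\mathbb Rw_\varepsilon$ gives $\limsup\lambda_{j+1}^\varepsilon(\varphi_\varepsilon)<\lambda_{j+1}(S)$, a contradiction. ∎

## 6. The sharp-interface problem

### 6.1. The range of validity of the formal limit

**Theorem 6.1.** *Let $d=2$, or let $d\ge3$ and $(k,l)\ne(2,1)$. Consider the condition*
$$k\le2,\quad\text{and in addition }l>k\text{ if }d=2 .\tag{6.1}$$
*If (6.1) holds, the model is consistent at every regular shape, for all admissible interpolation functions. If (6.1) fails, the model with $\alpha(s)=s^{20}$ and $\beta(s)=s^2$ is consistent at no regular shape.*

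*Proof.* The first assertion follows from Lemma 2.1 and Theorem 4.4.

If $k\ge3$, the power law $(20,2)$ satisfies (M) and $k(p-q-4)=14k>40=2p$. Thus $\tau_\varepsilon\to\infty$. A family as in Definition 2.4 would have $\Lambda=\infty$ and bounded energy, which contradicts Theorem 3.1. If $d=2$ and $l\le k$, Theorem 5.1 applies. ∎

**Theorem 6.2.** *Let $l>k$, and let $S$ be regular. Under (M), the model is consistent at $S$ if and only if $\tau_\varepsilon\to0$. For any power law, it is consistent at $S$ if and only if*
$$k(p-q-4)<2p .$$

*Proof.* Sufficiency follows from Theorem 4.4 and Lemma 2.1. If (M) holds and $\tau_\varepsilon\not\to0$, we apply Theorem 3.1 along a subsequence, as in the preceding proof. A power law with $k(p-q-4)\ge2p$ has $p>q+4$ and therefore satisfies (M). ∎

### 6.2. The limit at and beyond the threshold

**Theorem 6.3.** *Assume (M), let $l$ be arbitrary, and let $\tau_\varepsilon\to\tau\in(0,\infty]$.*

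*(a) Let $\tau=\infty$. Along every family in $\mathcal G^m$ with bounded energy, $\lambda_j^\varepsilon\to0$ for all $j$. For every continuous $\Psi:[0,\infty)^n\to\mathbb R$, the functionals $J^\varepsilon$ $\Gamma$-converge in $L^1$ to $\Psi(0)+\gamma\sigma P$ on $\mathcal S^m$. Minimizers of $J^\varepsilon$ have bounded energy and subconverge to minimizers of $P$ in $\mathcal S^m$.*

*(b) Let $\tau<\infty$. Along every family in $\mathcal G^m$ with bounded energy, $\sup_j\limsup_{\varepsilon\to0}\lambda_j^\varepsilon<\infty$. For nonincreasing $\Psi$ and $c>0$, put*
$$J_c(S)=\inf_{\Lambda>0}\Big\{\Psi\big(\min\{\lambda_1(S),\Lambda\},\dots,\min\{\lambda_n(S),\Lambda\}\big)+\gamma\big(\sigma+c\tau\sqrt\Lambda\big)P(S)\Big\}.$$
*Then $\Gamma\text{-}\liminf J^\varepsilon(S)\ge J_{c_1}(S)$ for all $S\in\mathcal S^m$. If $l>k$ and $S$ is regular, then also $\Gamma\text{-}\limsup J^\varepsilon(S)\le J_{c_2}(S)$, with $c_2=c_2(S)$ from Theorem 4.4.*

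*Proof.* Let $E^\varepsilon(\varphi_\varepsilon)\le E_0$, and fix $j$. Choose an $L^1$-convergent subsequence that realizes $\bar\lambda=\limsup\lambda_j^\varepsilon(\varphi_\varepsilon)$. Theorem 3.1 gives
$$c_1\tau\sqrt{\bar\lambda}\,P_{\min}\le E_0 .$$
This proves the first assertion of both parts.

By Lemma 2.3, the spectral part of $J^\varepsilon$ is uniformly bounded. So a bound on $J^\varepsilon$ is equivalent to a bound on $E^\varepsilon$. The rest of (a) now follows from the Modica–Mortola theorem.

For the lower bound in (b), let $\varphi_\varepsilon\to\chi_S$. Pass to a subsequence that realizes $\liminf J^\varepsilon(\varphi_\varepsilon)$, which we may assume finite, and along which all eigenvalues converge. Their limits have a finite supremum $\Lambda$. By Lemma 2.3, the $j$-th limit is at most $\min\{\lambda_j(S),\Lambda\}$. Theorem 3.1 and the monotonicity of $\Psi$ give the claim; the case $\Lambda=0$ is covered by continuity. The upper bound follows from Theorem 4.4. ∎

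**Remark 6.4.** For power laws, the first assertions of (a) and (b) extend to the $N$-phase model of [8] with the potential $\frac12(1-|\boldsymbol\varphi|^2)$. The total material fraction $\varphi=1-\varphi^N$ has at most twice the energy of $\boldsymbol\varphi$. Stiffness and density are comparable to $\varphi^p+\varepsilon^k$ and $\varphi^q+\varepsilon^l$. So the eigenvalues are comparable to $\lambda_j^\varepsilon(\varphi)$, uniformly in $j$ and $\varepsilon$.

## 7. Examples

### 7.1. Global minimizers that violate the limit state equation

Let $\Omega$ be a ball, $\Gamma_D=\partial\Omega$, $m=1/2$ and $\Psi=-\lambda_1$. Take $k=3$, any $l>3$, and the power law $(20,2)$. The minimizers of $P$ in $\mathcal S^m$ are the half-balls [6].

By Theorem 6.3(a), global minimizers of $J^\varepsilon$ subconverge to a half-ball $S$ for every $\gamma>0$, and their eigenvalues tend to zero. But $\lambda_1(S)>0$ by Korn's inequality. The limit of the optimal eigenvalues is therefore not an eigenvalue of the limit shape, and the expansions assumed in [8] cannot hold for these minimizers.

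### 7.2. A frequency-dependent interfacial energy

The triples $(k,p,q)=(3,18,2)$, $(5,10,2)$ and $(8,8,2)$ lie on the threshold. For $\Psi=-\lambda_1$, the expression that defines $J_c$ is concave in $\sqrt\Lambda$ for $\Lambda\le\lambda_1(S)$ and increasing afterwards. Hence
$$J_c(S)=\min\Big\{\gamma\sigma P(S),\ -\lambda_1(S)+\gamma\big(\sigma+c\tau\sqrt{\lambda_1(S)}\big)P(S)\Big\}.$$
The two terms correspond to giving up the principal eigenvalue and to paying an additional surface tension proportional to the fundamental frequency. In particular, the lower $\Gamma$-limit exceeds $J^0(S)$ whenever $\lambda_1(S)>0$.

### 7.3. The profile of the inner expansion

The leading inner profile of [8] corresponds to $K=0$ in Lemma 4.1. It is $\Phi_0(z)=\cos^2(z/(2\varepsilon))$ on $[0,\pi\varepsilon]$. This profile fails earlier than the model does.

**Proposition 7.1.** *Consider a power law with $l>k$. Let $S$ be regular, and put $\varphi_\varepsilon=\Phi_0(z)$, without volume correction. Then $\lambda_j^\varepsilon(\varphi_\varepsilon)\to\lambda_j(S)$ for all $j$ if and only if $k(p-q-1)<2p$. If $k(p-q-1)>2p$, all eigenvalues tend to zero.*

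*Proof.* Put $s_*=\varepsilon^{k/p}$. For $g=\sqrt{s(1-s)}/\varepsilon$, the product in (4.3) is at most
$$C\varepsilon^2s^{q+1/2}\max\{s,s_*\}^{1/2-p}\le C\varepsilon^2\big(1+s_*^{q+1-p}\big).$$
This tends to zero if $k(p-q-1)<2p$. We use it in place of $K^{-2}$ in Lemma 4.2 and in (4.10), with $t=0$ and $\omega_\varepsilon=0$. Convergence of the eigenvalues follows as in Theorem 4.4.

Conversely, take $j$ disjointly supported cut-off functions $\zeta_i\in C_c^\infty(\Omega)$, each equal to $1$ near a point of $\partial G\cap\Omega$. Put $w_i=\zeta_i(1-\varphi_\varepsilon/s_*)_+e_1$. Where $w_i\ne0$, the stiffness is at most $C\varepsilon^k$. The layer $\{0<\varphi_\varepsilon<s_*\}$ has width comparable to $\varepsilon\sqrt{s_*}$. Hence
$$Q_\varepsilon(w_i)\le\frac{C\varepsilon^k}{\varepsilon\sqrt{s_*}},\qquad M_\varepsilon(w_i)\ge c\,s_*^q\,\varepsilon\sqrt{s_*}.$$
The terms containing $\nabla\zeta_i$ are of lower order. The leading constants in both bounds are proportional to $\int_{\partial G}\zeta_i^2$, so this factor cancels. We obtain
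$$\limsup_{\varepsilon\to0}\ \varepsilon^{2-k(p-q-1)/p}\,\lambda_j^\varepsilon(\varphi_\varepsilon)\le C,$$
with $C$ independent of $j$. Since $\lambda_j(S)\to\infty$, the remaining assertions follow. ∎

Consider the common choice of cubic stiffness and linear mass, with $l>k$. The profile $\Phi_0$ gives the correct spectrum exactly when $k\le5$. The model is nevertheless consistent at every regular shape for all $k$, by means of the profile of Lemma 4.1.
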